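# LOWER BOUNDS FOR RIGHT-HAND-SIDE ANALYSIS OF FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many solutions of a concave-convex fractional program must be kept so that their convex combinations solve it, to within $\varepsilon$ in both objective and parameter, for all values of $p$ right-hand-side parameters in the unit ball. Here $p$ is fixed, the feasible set is compact, the ratios lie in $[0,1]$, and the denominators lie in $[1,\kappa]$ with $\kappa\ge2$. A concave objective needs order $\varepsilon^{-p/2}$ solutions in the worst case, while quasi-concavity alone gives $\varepsilon^{-(p+1)/2}$.

We show that neither order is correct when the objective is the least of $q\ge 2$ ratios. For fixed $q$ and $\kappa$, the worst-case exponent lies between $\frac p2+\frac1{38}$ and $\frac{p+1}2-\frac1{2q}$. For one ratio the exact order is $\varepsilon^{-p/2}\min\{\ln\kappa,1/\varepsilon\}^{1/2}$, and a bisection method that uses the optimal denominators attains it. A method that sees only the optimal value function near each computed optimum needs order $\varepsilon^{-(p+1)/2}$ subproblems, even for one ratio and $\kappa=2$.

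## Introduction

A fractional program maximizes a ratio $n(x)/d(x)$, and a generalized fractional program [5] maximizes the least of several ratios. Bitran and Magnanti [2] gave a parametric algorithm for the right-hand side of a linear fractional program. They also proved that the optimal value of a concave-convex fractional program is quasi-concave in any number of right-hand-side parameters [2, Lemma 4.1 and Remark (1)]. Our aim is to measure how far this conclusion can be strengthened toward the concavity that holds in concave programming. The measure is the number of solutions needed for a parametric analysis of accuracy $\varepsilon$.

Earlier work on this question deals mainly with linear and concave objectives. An exact analysis can require exponentially many bases, as Murty [10] showed. For an approximate analysis with $p$ parameters, the order $\varepsilon^{-p/2}$ goes back to the work of Dudley [6] and Bronshtein and Ivanov [3] on convex bodies. Sandwich algorithms are analyzed by Burkard, Hamacher and Rote [4], Rote [12], and Lammel and Küfer [9]. Nemesch et al. [11] obtain multiplicative guarantees for linear programs with one right-hand-side parameter. Fiacco and Kyparisis [7] discuss computable bounds on optimal values under generalized convexity.

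Applying [3] to $1/\varepsilon$ level sets gives the order $\varepsilon^{-(p+1)/2}$ for any quasi-concave objective. We know of no published result that locates fractional programs between these two orders.

The proof of quasi-concavity in [2] bounds the optimal value by an average weighted with optimal denominators, and then discards the weights. In section 1 we keep them, and in section 2 we derive upper bounds from the resulting inequality. Section 3 shows that the bound for one ratio is sharp in both $\varepsilon$ and $\kappa$. It also shows that optimal values and shadow prices alone permit no improvement on quasi-concavity.

Section 4 contains our principal example. It has two linear ratios with denominators in $[1,2]$, and it needs polynomially more solutions than any concave program. The construction borrows an idea from the study of vertical curves in the Heisenberg group by Kozhevnikov [8] and Antonelli and Young [1], though it uses none of their results. Table 1 collects the bounds. We do not determine the exact exponent for two or more ratios.

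| Objective | Quantity counted | Lower bound | Upper bound |
|---|---|---|---|
| one ratio | solutions kept, or subproblems | $\varepsilon^{-p/2}\min\{\ln\kappa,1/\varepsilon\}^{1/2}$ | the same |
| one ratio | subproblems reporting only the value function | $\varepsilon^{-(p+1)/2}$ | the same |
| least of $q\ge2$ ratios, $\kappa$ fixed | solutions kept | $\varepsilon^{-p/2-1/38}$ | $\varepsilon^{-(p+1)/2+1/(2q)}(\ln\frac1\varepsilon)^{1/(2q)}$ |

Table 1. Worst-case orders under the assumptions of section 1.

## 1. Columns and Weighted Chords

Let $B$ be the closed Euclidean unit ball of $R^p$. For $\theta\in B$ and a given matrix $Y$, consider

$$v(\theta)=\max\Big\{f(x)=\min_{1\le i\le q}\frac{n_i(x)}{d_i(x)}\ :\ x\in X,\ g(x)\ge Y\theta\Big\}.\tag{P}$$

The set $X$ is compact and convex, and all functions are continuous on it. The $n_i$ and the components of $g$ are concave, the $d_i$ are convex, and

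$$1\le d_i(x)\le\kappa,\qquad 0\le n_i(x)\le d_i(x)\qquad(x\in X).$$

Thus $f$ and $v$ are quasi-concave. We assume that (P) is feasible for some $\theta$, and put $v=-\infty$ where it is infeasible and outside $B$.

Throughout, $\kappa\ge2$, $0<\varepsilon\le10^{-5}$ and $\eta=\varepsilon/2$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$ and $q$.

A *column* is a pair $(x,\theta)\in X\times B$ with $g(x)\ge Y\theta$. A finite set $S$ of columns is *$\varepsilon$-complete* if, for every column $(x,\theta)$, some $(x',\theta')\in\operatorname{conv}S$ satisfies

$$|\theta'-\theta|\le\varepsilon,\qquad f(x')\ge f(x)-\varepsilon.$$

For a function $w$, write $w^\varepsilon(\theta)=\varepsilon+\sup\{w(\theta'):|\theta'-\theta|\le\varepsilon\}$. We call $w$ an *$\varepsilon$-estimate* if $w\le v^\varepsilon$ and $v\le w^\varepsilon$. If $S$ is $\varepsilon$-complete, then the value of the restricted problem,

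$$v_S(\theta)=\max\{f(x):(x,\theta)\in\operatorname{conv}S\},$$

is an $\varepsilon$-estimate.

Columns are generated from the auxiliary problem

$$V(t)=\max\{f(x):(x,\theta)\text{ is a column},\ |\theta-z|\le t\}.\tag{A}$$

This is a fractional program of the same kind, and for $t=0$ it is (P) at $\theta=z$. A *solve* takes $z$ and $t$ and either reports infeasibility or returns an optimal column together with its numerators and denominators.

A *method* learns about the problem only through solves. It may be adaptive and randomized. It must succeed with probability at least $2/3$ for every problem and every choice of optimal answers. Its cost is the largest number of solves it makes.

### Reduction to One Parameter

We use the device of [3] and [6]. Fix a set $T$ of $O(\varepsilon^{-(p-1)/2})$ points on the sphere $|z|=2$ such that every point of that sphere is within $\sqrt\varepsilon/2$ of $T$.

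**Lemma 1.1:** Let $\theta\in B$, and let $C$ be nonempty, compact and convex. If $\operatorname{dist}(z,C)\le|z-\theta|+\eta$ for all $z\in T$, then $\operatorname{dist}(\theta,C)\le\varepsilon$.

**Proof:** Suppose $\theta\notin C$. Let $\theta'$ be the nearest point of $C$, and let $e$ be the unit vector along $\theta-\theta'$. The ray from $\theta$ in direction $e$ meets the sphere at distance at least 1 from $\theta$. Hence some $z\in T$ has $z-\theta=se+y$ with $s\ge1/2$, $y\perp e$ and $|y|^2\le\varepsilon/4$. It follows that $|z-\theta|\le s+\varepsilon/4$. On the other hand,

$$\operatorname{dist}(z,C)\ge e\cdot(z-\theta')=s+|\theta-\theta'|.$$

Therefore $|\theta-\theta'|\le\eta+\varepsilon/4$. //

For fixed $z\in T$, the function $V$ is nondecreasing, and $V=-\infty$ where (A) is infeasible. We say that $S$ *covers* $t$ if $V(t)=-\infty$, or if some $(x,\theta)\in\operatorname{conv}S$ has $|\theta-z|\le t+\eta$ and $f(x)\ge V(t)-\eta$.

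**Corollary 1.1:** If $S$ covers every $t\in[1,3]$ for every $z\in T$, then $S$ is $\varepsilon$-complete.

**Proof:** Given a column $(x,\theta)$, let $C=\{\theta':v_S(\theta')\ge f(x)-\eta\}$. This set is compact and convex. For $z\in T$, the number $t=|z-\theta|$ lies in $[1,3]$ and has $V(t)\ge f(x)$. Since $t$ is covered, $C$ is nonempty and $\operatorname{dist}(z,C)\le t+\eta$. Now apply Lemma 1.1. //

Solving (A) on a grid of spacing at most $\eta$ therefore gives an $\varepsilon$-complete set of size $O(\varepsilon^{-(p+1)/2})$. This uses only quasi-concavity.

### Weighted Chords

Fix $z\in T$ and, for each feasible $t$, one optimal column $(x_t,\theta_t)$. For feasible $a<c$ define

$$W(a,c)=d_1(x_a)\,d_1(x_c)\,\frac{V(c)-V(a)}{c-a},\qquad \Phi(a,c)=\ln\big(1+W(a,c)\big)\ge0.$$

For $\delta\ge0$, call $a$ and $c$ *$\delta$-alike* if, for each $i$, the values of $\ln(d_i/d_1)$ at $x_a$ and $x_c$ differ by at most $\delta$. When $q=1$, any two feasible points are $0$-alike.

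**Lemma 1.2:** Let $a<b<c$ be feasible, with $a$ and $c$ $\delta$-alike.

(i) $\Phi(b,c)\le\Phi(a,b)+\delta$.

(ii) If the two columns at $a$ and $c$ do not cover $b$, then $c-b>\eta$ and

$$\Phi(b,c)\le\Phi(a,b)+\delta-\ln\Big(1+\frac\eta{b-a}\Big).$$

**Proof:** For $a\le t\le c$, combine the columns at $a$ and $c$ with weights proportional to $c-t$ and $t-a$. The resulting column $(x,\theta)$ has $|\theta-z|\le t$. For $k\ge V(a)\ge0$, the function $n_i-kd_i$ is concave, so

$$(c-a)\big[n_i(x)-kd_i(x)\big]\ge(c-t)\,d_i(x_a)\,(V(a)-k)+(t-a)\,d_i(x_c)\,(V(c)-k).$$

If $f(x)\le k$, the left side is nonpositive for some $i$. Since $d_i(x_a)/d_i(x_c)\le e^\delta d_1(x_a)/d_1(x_c)$, we then have

$$(t-a)\,d_1(x_c)\,(V(c)-k)\le e^\delta(c-t)\,d_1(x_a)\,(k-V(a)).\tag{1.1}$$

Take $t=b$ and $k=V(b)$. Then $f(x)\le k$ by the definition of $V$. Multiplying (1.1) by $d_1(x_b)/[(b-a)(c-b)]$ gives $W(b,c)\le e^\delta W(a,b)$, which implies (i).

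In case (ii), neither column covers $b$ alone, so $c-b>\eta$ and $V(b)-V(a)>\eta$. Take $t=b+\eta$ and $k=V(b)-\eta$. Then $f(x)<k$ because $b$ is not covered. In (1.1), replace $V(c)-k$ by the smaller $V(c)-V(b)$, and $c-t$ by the larger $c-b$. With $\sigma=\eta/(b-a)$, the same multiplication and $d_1\ge1$ give

$$(1+\sigma)W(b,c)\le e^\delta\big(W(a,b)-\sigma\big).$$

Adding $1+\sigma\le e^\delta(1+\sigma)$ and taking logarithms proves (ii). //

For one ratio, part (i) says that successive chord slopes of $V$ do not increase once they are weighted by the denominators at their ends.

**Remark:** The tolerance in $\theta$ can be removed wherever $v$ is Lipschitz. Suppose $S$ is $\varepsilon$-complete and $v\ge k$ on the ball of radius $\varepsilon$ about $\theta$. Every point of that ball is within $\varepsilon$ of the compact convex set $\{v_S\ge k-\varepsilon\}$. By separation, $\theta$ belongs to this set. So if $v$ is $L$-Lipschitz on the ball, then $v_S(\theta)\ge v(\theta)-(1+L)\varepsilon$.

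## 2. Upper Bounds by Bisection

Both results of this section use the following scheme for each $z\in T$. Start with the cell $[1,3]$ and proceed in stages, with cells of length $h=2,1,\frac12,\dots$. At each stage, solve (A) at both ends of every cell, and then either discard the cell or halve it.

A cell is always discarded if its right end is infeasible or if $h\le\eta$, since all its points are then covered. At the stages with $h>\eta$ we write

$$\ell=\ln(1+\eta/h)\ge\eta/(2h).$$

**Theorem 2.1:** For $q=1$, a deterministic method finds an $\varepsilon$-complete set with

$$O\big(\varepsilon^{-p/2}\min\{\ln\kappa,1/\varepsilon\}^{1/2}\big)$$

solves.

**Proof:** For each remaining cell $[a,a+h]$, also solve at $a-h$ and $a+2h$. Halve the cell if $a-h$ is infeasible or if

$$\Phi(a-h,a)-\Phi(a+h,a+2h)\ge\ell.\tag{2.1}$$

Otherwise discard it. If a cell discarded in this way contained an uncovered point $b$, Lemma 1.2 would give

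$$\Phi(a-h,a)\ge\Phi(a,b)\ge\Phi(b,a+h)+\ell\ge\Phi(a+h,a+2h)+\ell,$$

which is (2.1). So every point is covered at termination, and Corollary 1.1 applies.

To count the cells halved at stage $h$, let $a_0<a_1<\cdots$ be the feasible points of the grid $1+h\mathbb Z$. The numbers $W_j=W(a_j,a_{j+1})$ are nonincreasing. Since $0\le V\le1$ at feasible points, $W_{m-1}\le\kappa^2/(mh)$ for every $m\ge1$.

The left sides of (2.1) for the cells $[a_j,a_{j+1}]$ with $j\ge m$ sum to at most $2\ln(1+W_{m-1})$. Taking $m=\lceil h/\eta\rceil$, the number of cells halved is at most

$$1+m+\frac2\ell\ln\Big(1+\frac{\kappa^2\eta}{h^2}\Big)=O\Big(\frac h\eta\Big[\ln\kappa+\ln\Big(1+\frac\eta{h^2}\Big)\Big]\Big).\tag{2.2}$$

It is also at most $2/h$. Let $h_0=(\eta/\ln\kappa)^{1/2}$. The stages with $h>h_0$ contribute $O(1/h_0)$. For $h\le h_0$, the bracket in (2.2) is at most $2\ln\kappa+2\ln(h_0/h)$, so these stages contribute $O(h_0\ln\kappa/\eta)=O(1/h_0)$.

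The total number of cells is also $O(1/\eta)$. Each cell costs at most four solves, and multiplying by $|T|$ gives the bound. //

With several ratios the weighted slopes need not be monotone, but a pigeonhole argument still saves a power of $\varepsilon$.

**Theorem 2.2:** For $q\ge2$, every problem (P) has an $\varepsilon$-complete set of size

$$O\Big(\varepsilon^{-\frac{p+1}2+\frac1{2q}}\big(\ln\tfrac1\varepsilon\big)^{\frac1{2q}}\Big),$$

where the constant depends on $p$, $q$ and $\kappa$.

**Proof:** Halve a cell exactly when it contains a point not covered by the columns collected so far. At a given stage, at most one halved cell has an infeasible left end. For each of the others, record its left end $a$ and an uncovered point $b$, which must be interior.

Let $\delta=\ell/4$. Sort these cells into at most $(1+2\delta^{-1}\ln\kappa)^{2q-2}$ classes so that, within a class, the left ends are $\delta$-alike and the recorded points $b$ are $\delta$-alike. List one class as $a_1<b_1<a_2<b_2<\cdots$. Parts (ii) and (i) of Lemma 1.2 give, respectively,

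$$\Phi(b_j,a_{j+1})\le\Phi(a_j,b_j)+\delta-\ell,\qquad \Phi(a_{j+1},b_{j+1})\le\Phi(b_j,a_{j+1})+\delta.$$

Thus $\Phi(b_j,a_{j+1})$ falls by at least $\ell/2$ when $j$ increases by one. It lies in $[0,\ln(1+\kappa^2/\eta)]$ because $a_{j+1}-b_j>\eta$. A class therefore has at most $2+2\ell^{-1}\ln(1+\kappa^2/\eta)$ members.

It follows that $O\big((h/\eta)^{2q-1}\ln\frac1\varepsilon\big)$ cells are halved at stage $h$. Use this bound for

$$h\le h_0=\eta^{1-1/(2q)}\big(\ln\tfrac1\varepsilon\big)^{-1/(2q)},$$

and the bound $2/h$ for larger $h$. Both sums are geometric and total $O(1/h_0)$. Multiplying by $|T|$ and applying Corollary 1.1 completes the proof. //

The halving test in this proof uses all of $V$. Theorem 2.2 therefore bounds the number of columns, and not the number of solves.

## 3. Lower Bounds for a Single Ratio

Lower bounds for convex bodies are usually proved by removing small disjoint caps, as in [6]. We remove caps at many levels of the objective and choose the denominators so that the levels cannot compensate for one another. We describe the construction for general $q$, since section 4 uses it too.

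### Test Problems

Let $D:[0,1]\to[1,\kappa]^q$ be continuous. Suppose that for each $r\in[0,1]$ there is a nonzero vector $\alpha(r)\ge0$ such that $R(r,s)=\alpha(r)\cdot D(s)$ satisfies

$$\big(R(r,s)-1\big)(s-r)\ge0\qquad(0\le s\le1).\tag{3.1}$$

For $\theta\in B$ put

$$\xi(\theta)=\big(\theta,\ (1-|\theta|)D(|\theta|),\ D(|\theta|)\big)\in R^{p+2q}.$$

For a nonempty compact set $A\subseteq B$, problem $P(A)$ has variables $x=(y,n,d)$ in $X=\operatorname{conv}\xi(A)$. Its ratios are $n_i/d_i$, and its constraint is $y=\theta$, written as two inequalities. This is an instance of (P) with linear numerators and denominators.

Let $0<h\le1/4$. Call $r\in[\frac12,1]$ *stiff* if, for $s\in[0,1]$,

$$\begin{aligned}R(r,s)&\le3&&\text{when }|s-r|<h,\\ \big(R(r,s)-1\big)(s-r)&\ge3\varepsilon\big(1+R(r,s)\big)&&\text{when }|s-r|\ge h.\end{aligned}\tag{3.2}$$

For $r\in[\frac12,1]$ and a unit vector $e$, the *pocket* with center $re$ is the open set

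$$U(r,e)=\{\theta:\ \big||\theta|-r\big|<h,\ \ |\theta|-e\cdot\theta<12\varepsilon\}.$$

On its closure, $|\theta|\ge1/4$, and so $\big|\theta/|\theta|-e\big|^2\le96\varepsilon$. Taking radii $3h$ apart and directions at least $20\sqrt\varepsilon$ apart, we obtain

$$m=\Omega\big(\varepsilon^{-(p-1)/2}/h\big)\tag{3.3}$$

pockets with disjoint closures.

**Lemma 3.1:** In $P(A)$ we have $v(\theta)\le1-|\theta|$, with equality on $A$. If $r$ is stiff and $A$ misses $U(r,e)$, then $v(\theta)\le1-r-3\varepsilon$ whenever $|\theta-re|\le3\varepsilon$.

**Proof:** Fix $r\in[0,1]$ and a unit vector $e$. At a generator $\xi(y)$ with $s=|y|$,

$$\alpha(r)\cdot\big(n-(1-r)d\big)=R(r,s)(r-s)=r-e\cdot y-\Big[(s-e\cdot y)+\big(R(r,s)-1\big)(s-r)\Big].$$

Both terms in the bracket are nonnegative. By linearity, $\alpha(r)\cdot(n-(1-r)d)\le r-e\cdot y$ throughout $X$. When $y=re$, some ratio is therefore at most $1-r$. If $re\in A$, the point $\xi(re)$ attains this value.

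Under the second hypothesis, (3.2) shows that the bracket is at least $3\varepsilon(1+R(r,s))$ at every generator. Hence

$$\alpha(r)\cdot\big(n-(1-r-3\varepsilon)d\big)\le r-e\cdot y-3\varepsilon$$

throughout $X$. The right side is nonpositive when $|y-re|\le3\varepsilon$. //

A problem satisfying the second hypothesis shares no $\varepsilon$-estimate with a problem whose value at $re$ is $1-r$. A common estimate would give $1-r\le(1-r-3\varepsilon)+2\varepsilon$.

**Lemma 3.2:** Suppose every $r\in[\frac12,1]$ is stiff, and $A$ contains $0$ and the centers of the $m$ pockets. Then every $\varepsilon$-complete set for $P(A)$ has $\Omega(m)$ columns. Moreover, every method for finding an $\varepsilon$-estimate has cost $\Omega(m)$.

**Proof:** Let $K=p+2q+1$. By Carathéodory's theorem, a point of $X$ is a convex combination of at most $K$ generators. Each column of $P(A)$ is thus a column of $P(A\setminus U)$ for all but at most $K$ of the pockets $U$.

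If $|S|<m/K$, then for some $U$ the set $\operatorname{conv}S$ consists of columns of $P(A\setminus U)$. By Lemma 3.1, $S$ fails to be $\varepsilon$-complete for $P(A)$ at the center of $U$.

Now fix the answers to all solves for $P(A)$. For $P(A\setminus U)$, give the same answer whenever it is a report of infeasibility or a column of $P(A\setminus U)$. Such an answer is valid because the feasible set has only shrunk.

Consider a method of cost $N<m/(3K)$. For each outcome of its random choices, its runs on $P(A)$ and $P(A\setminus U)$ coincide for all but at most $NK$ pockets. For some $U$ they therefore coincide with probability greater than $2/3$. Both runs succeed with probability at least $1/3$, so the two problems have a common $\varepsilon$-estimate. This is impossible. //

### The Range of the Denominator

**Theorem 3.1:** For $q=1$, the worst-case size of a smallest $\varepsilon$-complete set and the least cost of finding an $\varepsilon$-estimate both have exact order

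$$\varepsilon^{-p/2}\min\{\ln\kappa,1/\varepsilon\}^{1/2}.$$

The lower bounds hold for linear fractional programs.

**Proof:** Theorem 2.1 gives the upper bounds. For the lower bounds take

$$M=\min\Big\{\ln\kappa,\frac1{9\varepsilon}\Big\},\qquad D(s)=\exp(Ms),\qquad\alpha(r)=\exp(-Mr),\qquad h=3\sqrt{\varepsilon/M}.$$

Then (3.1) holds, $h\le1/4$ and $Mh\le1$. In particular $R<3$ when $|s-r|<h$. When $|s-r|\ge h$,

$$\frac{(R-1)(s-r)}{1+R}=|s-r|\tanh\frac{M|s-r|}2\ge h\tanh\frac{Mh}2\ge\frac{Mh^2}3=3\varepsilon.$$

So every $r\in[\frac12,1]$ is stiff, and Lemma 3.2 and (3.3) give the bounds. Choosing $A$ finite makes $X$ a polytope. //

### The Need for Denominators

A *value report* for (A) states infeasibility or gives an optimal parameter $\theta^*$ and the germ of $v$ at $\theta^*$. It thus contains the optimal value and every derivative of $v$ that exists there, including the shadow prices. It contains no primal solution, denominator or dual multiplier.

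**Theorem 3.2:** Let $q=1$, and suppose solves return only value reports. For every $\kappa\ge2$, the least cost of finding an $\varepsilon$-estimate has exact order $\varepsilon^{-(p+1)/2}$.

**Proof:** For the upper bound, solve on the grids described after Corollary 1.1. Let $w(\theta)$ be the largest $k$ such that $\theta$ is a convex combination of reported parameters of value at least $k$, or $-\infty$ if there is no such $k$. Quasi-concavity gives $w\le v$, and Lemma 1.1 gives $v\le w^\varepsilon$.

For the lower bound take $h=21\varepsilon$, so that (3.3) supplies $\Omega(\varepsilon^{-(p+1)/2})$ pockets. The reference problem is $P(B)$ with $D\equiv1$, whose value on $B$ is $1-|\theta|$.

For a pocket $U=U(r,e)$, use $P(B\setminus U)$ with its own denominator. Let $D(s)=1$ for $s\le r-h$ and $D(s)=2$ for $s\ge r+h$, with $D$ linear in between, and let $\alpha=1/D$. Condition (3.1) holds since $D$ is nondecreasing. The radius $r$ is stiff, because $R(r,s)\le4/3$ everywhere and $|R-1|/(1+R)\ge1/7$ when $|s-r|\ge h$.

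By Lemma 3.1, the value of this problem never exceeds the reference value and equals it outside $U$. A report for the reference problem is thus valid for it unless $\theta^*$ lies in the closure of $U$. Each report excludes at most one pocket, and the last paragraph of the proof of Lemma 3.2 applies with $K=1$. //

## 4. An Example with Two Ratios

For one ratio, (3.1) forces $D$ to be nondecreasing, so its increments over intervals of length $h$ are $O(h)$ on average when $\kappa$ is fixed. With two ratios the weights $\alpha(r)$ can rotate as $r$ moves. We use this freedom to make every weighted increment at least a constant times $h^{9/10}$. The idea of superposing small fast loops, each of which adds its enclosed area to a third coordinate, comes from the constructions in [1] and [8].

For $k\ge1$ let

$$\rho_k=512^{-k/2},\qquad\varphi_k(s)=\rho_k\cos(1024^ks),\qquad\psi_k(s)=\rho_k\sin(1024^ks),$$

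and define

$$\varphi=\sum_k\varphi_k,\qquad\psi=\sum_k\psi_k,\qquad H(s)=s+\frac12\sum_k\varphi_k(s)\psi_k(s)+\sum_{k<l}\psi_k(s)\varphi_l(s).$$

The series converge absolutely and uniformly. Since $\sum_k\rho_k<0.05$, we have $|\varphi|,|\psi|<0.05$ and $|H(s)-s|<0.003$.

**Lemma 4.1:** Let $E(r,s)=H(s)-H(r)-\psi(r)\big(\varphi(s)-\varphi(r)\big)$. For all $r,s\in[0,1]$,

$$E(r,s)\,(s-r)\ge\tfrac1{100}\,|s-r|^{19/10}.$$

**Proof:** We may assume $\tau=s-r\ne0$. Put $u_k=1024^k|\tau|$, and write $\Delta$ for the increment from $r$ to $s$. Collecting terms with equal and with unequal indices gives

$$E=\tau+\frac12\sum_k\Big[\rho_k^2\sin(1024^k\tau)+\Delta\varphi_k\,\Delta\psi_k\Big]+\sum_{k<l}\Big[\varphi_l(s)\,\Delta\psi_k-\psi_l(r)\,\Delta\varphi_k\Big].\tag{4.1}$$

We have

$$(\Delta\varphi_k)^2+(\Delta\psi_k)^2=2\rho_k^2(1-\cos u_k)\le\rho_k^2\min\{u_k,2\}^2.$$

Hence $|\Delta\varphi_k\Delta\psi_k|\le\rho_k^2(1-\cos u_k)$. For fixed $k$, the terms of the last sum in (4.1) have total absolute value at most

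$$\sqrt2\,\rho_k\min\{u_k,2\}\sum_{l>k}\rho_l=\frac{\sqrt2}{\sqrt{512}-1}\,\rho_k^2\min\{u_k,2\}\le0.066\,\rho_k^2\min\{u_k,2\}.$$

Since $\rho_k^2/|\tau|=2^k/u_k$, it follows that

$$\frac E\tau\ge1+\sum_{k\ge1}2^kG(u_k),\qquad G(u)=\frac{\frac12(\sin u+\cos u-1)-0.066\min\{u,2\}}u.\tag{4.2}$$

We need three bounds on $G$.

(a) $G(u)\ge0.43$ for $u\le1/64$, and $G(u)\ge0$ for $u\le1$. Both follow from $\sin u+\cos u-1\ge u-u^2/2-u^3/6$.

(b) $G(u)\ge-1.34/u$ for all $u>0$, because $\sin u+\cos u\ge-\sqrt2$.

(c) $G(u)\ge-0.41$ for all $u>0$. For $u\le\pi/2$ this holds because $\sin u+\cos u\ge1$. For $u\ge3.28$ it follows from (b). In between, $\sin u+\cos u-1\ge-\sqrt2(u-\pi/2)$, so $G(u)\ge-0.7072+0.978/u\ge-0.41$.

Let $j\ge1$ be the least index with $u_j>1$. By (b), the terms of (4.2) with $k>j$ sum to at least $-1.34\cdot2^j/511\ge-0.003\cdot2^j$. We distinguish two cases.

*Case 1: $u_j\le16$.* Then $u_k\le1/64$ for all $k<j$. By (a) and (c),

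$$E/\tau\ge1+0.43\,(2^j-2)-0.41\cdot2^j-0.003\cdot2^j\ge0.017\cdot2^j.$$

*Case 2: $u_j>16$.* Here $u_k\le1/64$ for $k\le j-2$, and the term $k=j-1$, if present, is nonnegative. The constant 1 and the terms with $k<j$ therefore sum to at least $0.43\cdot2^{j-1}$. By (b), $G(u_j)\ge-0.084$. Thus

$$E/\tau\ge(0.215-0.084-0.003)\,2^j.$$

In both cases $E/\tau\ge2^j/100$. Finally, $u_j>1$ means $2^j>|\tau|^{-1/10}$. //

**Theorem 4.1:** For every $p\ge1$ there is a problem (P) with two linear ratios and denominators in $[1,2]$ such that, for all $\varepsilon\le10^{-5}$, every $\varepsilon$-complete set has

$$\Omega\big(\varepsilon^{-p/2-1/38}\big)$$

columns. Every method that finds $\varepsilon$-estimates for problems with $q=2$ and $\kappa=2$ has cost of at least this order.

**Proof:** Define

$$D(s)=\Big(\frac{5+2H(s)+2\varphi(s)}4,\ \frac{5+2H(s)-2\varphi(s)}4\Big),\qquad\beta(r)=\Big(\frac{1-\psi(r)}2,\ \frac{1+\psi(r)}2\Big).$$

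Both components of $D$ lie in $[1,2]$. The components of $\beta$ are positive and sum to one. Put $\alpha(r)=\beta(r)/\big(\beta(r)\cdot D(r)\big)$. Then $R\le2$ and

$$R(r,s)-1=\frac{E(r,s)}{2\,\beta(r)\cdot D(r)}.$$

By Lemma 4.1,

$$\big(R(r,s)-1\big)(s-r)\ge\frac{|s-r|^{19/10}}{400}.$$

This proves (3.1). With $h=(3600\,\varepsilon)^{10/19}\le1/4$, the right side is at least $9\varepsilon\ge3\varepsilon(1+R)$ whenever $|s-r|\ge h$. So every $r\in[\frac12,1]$ is stiff, and (3.3) gives

$$m=\Omega\big(\varepsilon^{-(p-1)/2-10/19}\big)=\Omega\big(\varepsilon^{-p/2-1/38}\big).$$

Apply Lemma 3.2 with $A=B$. The problem $P(B)$ does not depend on $\varepsilon$. //

**Corollary 4.1:** Fix $p\ge1$, $q\ge2$ and $\kappa\ge2$, and let $N(\varepsilon)$ be the worst-case size of a smallest $\varepsilon$-complete set. Then

$$\frac p2+\frac1{38}\le\liminf_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln(1/\varepsilon)}\le\frac{p+1}2-\frac1{2q}.$$

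**Proof:** For the lower bound, repeat one of the ratios in Theorem 4.1. The upper bound is Theorem 2.2. //

**Remarks:** (1) The example has $v(\theta)=1-|\theta|$ on $B$. For one parameter its value function has just two linear pieces, yet its solutions require $\Omega(\varepsilon^{-10/19})$ columns.

(2) For a given $\varepsilon$, taking $A$ finite in Lemma 3.2 gives the same lower bounds with $X$ a polytope.

(3) With $A=B$, any subfamily of the $m$ pockets may be removed. By Lemma 3.1, no two of the resulting $2^m$ problems share an $\varepsilon$-estimate. The lower bounds of Theorems 3.1 and 4.1 therefore also apply to the number of bits in any encoding of an estimate.

(4) We have not optimized the constant $1/38$. For one parameter and two ratios the exponent lies between $10/19$ and $3/4$, and its value remains open.
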